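\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\SP}{\mathscr{P}}
\newcommand{\TC}{\mathbb{T}}
\newcommand{\ID}{\mathrm{id}}
\newcommand{\RHO}{\varrho}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Non-existence for pressureless gas dynamics]{Non-existence of entropy solutions of pressureless gas dynamics in dimension five and higher.}
\author{Claude}
\date{Autonomous unpublished manuscript}
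\subjclass[2020]{35L65, 35A01, 35Q35, 49Q22}
\keywords{Pressureless gas dynamics, entropy solutions, sticky particles, monotone transport plans, tangent cone.}

\begin{document}

\begin{abstract}
In every dimension $d\geq5$ we construct a smooth velocity field and a compactly supported mass distribution for which the pressureless gas dynamics equations have no entropy solution beyond time one. For these data, every measure-valued entropy solution leaves the tangent cone of monotone transport plans, and no sticky particle approximation converges to a weak solution.
\end{abstract}

\maketitle

\section{Introduction.}

A cloud of particles that interact only when they collide is described by the pressureless gas dynamics equations \cite{Zel}:
\begin{equation}\label{euler}
\partial_t\RHO+\nabla\cdot(\RHO u)=0,\qquad
\partial_t(\RHO u)+\nabla\cdot(\RHO u\otimes u)=0\qquad\text{in }(0,T)\times\R^d.
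\end{equation}
Mass concentrates on sets of lower dimension, so the density $\RHO$ is a measure. Inelastic collisions average velocities, and this leads to the admissibility condition
\begin{equation}\label{entropy}
\partial_t\big(\RHO S(u)\big)+\nabla\cdot\big(\RHO S(u)u\big)\leq0
\qquad\text{for every convex }S\colon\R^d\to\R;
\end{equation}
see Bouchut \cite{Bou}. Weak solutions that satisfy \eqref{entropy} are called \emph{entropy solutions}. For $d=1$ they exist for all times \cite{ERS,BG}, and they can be obtained by projecting the free transport onto the cone of monotone maps \cite{NS,CSW1}.

To carry this picture to several dimensions, Cavalletti, Sedjro and Westdickenberg \cite{CSW2} built a time discretization on the cone of \emph{monotone transport plans}. Sedjro and Westdickenberg \cite{SW} studied the associated tangent cone, which consists of the velocity distributions compatible with a monotone motion. They proved that for $d=1$ its elements split mass only at atoms. (For the related geometric tangent cone of \cite{Gig}, a description in all dimensions is given in \cite{Aus}.) The scheme of \cite{CSW2}, however, is only shown to converge to a measure-valued solution, which may have several velocities at one point. This raises the question whether, for all data, inelastic collisions can keep the velocity single-valued, or at least keep it in the tangent cone.

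Two earlier works come closest to this question. Bressan and Nguyen \cite{BN} found data in dimension $d\geq2$ that have no \emph{sticky} solution, that is, no solution in which particles stay together once they have met. Their obstruction concerns the sticking rule and not the equations: for their configuration of point masses, the free transport is an entropy solution. Bianchini and Daneri \cite{BD} identified the weak closure of the sticky particle solutions. Its elements, called dissipative solutions, exist for all data but may be measure-valued. They showed that for a comeager set of data the only dissipative solution is a free flow without collisions.

In this work we show that the answer is negative when $d\geq5$. We give an explicit $u_0\in C_c^\infty(\R^d;\R^d)$ and a measure $\RHO_0$ for which an entropy solution exists and is unique up to time $1$, while none exists on any longer interval; see Theorem \ref{main}. The measure $\RHO_0$ is the surface measure on a compact subset of a smooth three-dimensional manifold. For $d\geq6$, non-existence occurs even for the surface measure of a smooth sphere. We impose no sticking rule, and mass is allowed to split. Thus measure-valued solutions cannot be avoided in a general existence theory that respects \eqref{entropy}. Our argument does not address the dimensions $2\leq d\leq4$, or densities that are absolutely continuous in $\R^d$.

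The gas in our example consists of two streams that cross after time $1$. Each of them consists of two streams that cross earlier, and so on, with crossing times decreasing to $1$. The idea of a cascade without a first collision comes from \cite{BN}. The new ingredient is that the position of a deflected particle reveals the stream it came from. To achieve this we use two quadratic functions that are affine along all free trajectories, in the spirit of compensated compactness \cite{Tar}. As a result, two streams whose particles have all been deflected cannot exchange momentum. If all the mass were deflected immediately after time $1$, this would apply to every pair of streams, and then nothing could be deflected. So some mass keeps moving freely, and we show that this mass must pass through itself.

Section \ref{sec:notation} fixes the notation and the notions of solution. In Section \ref{sec:prelim} we represent solutions by random trajectories, construct the data and state the main theorem. Section \ref{sec:free} contains the central step, namely that some mass is not deflected. The proof is completed in Section \ref{sec:breakdown}.

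\section{Notation and Definitions.}\label{sec:notation}

We use the following notation throughout.
\begin{itemize}
\item $\SP(\R^m)$ denotes the Borel probability measures on $\R^m$, and $\SP_2(\R^m)$ those with finite second moment. The quadratic Wasserstein distance is $\mathrm W_2$.
\item The symbol $\#$ denotes the push-forward, and $\pi^1,\pi^2$ are the two projections of $\R^d\times\R^d$. If $\pi^1\#\mu=\RHO$, we write $\mu(dx,dv)=\mu_x(dv)\,\RHO(dx)$.
\item $\HH^k$ is the $k$-dimensional Hausdorff measure, and $|E|$ is the Lebesgue measure of $E$.
\item A set $\Gamma\subset\R^d\times\R^d$ is \emph{monotone} if $\langle x-x',w-w'\rangle\geq0$ whenever $(x,w)$ and $(x',w')$ belong to $\Gamma$.
\end{itemize}

\begin{definition}[Tangent cone, \cite{SW}]
Let $\RHO\in\SP_2(\R^d)$. On the measures in $\SP_2(\R^{2d})$ with first marginal $\RHO$ we use the distance
\[
\mathrm W_\RHO(\mu,\nu)^2:=\int\mathrm W_2(\mu_x,\nu_x)^2\,\RHO(dx).
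\]
The \emph{tangent cone of monotone transport plans} $\TC_\RHO$ is the closure of the set of those $\mu$ for which $(\pi^1,\pi^1+\tau\pi^2)\#\mu$ has monotone support for some $\tau>0$.
\end{definition}

If $u\in C_c^\infty(\R^d;\R^d)$, then $\ID+\tau u$ is monotone for small $\tau$. By density,
\begin{equation}\label{maps}
(\ID,u)\#\RHO\in\TC_\RHO\qquad\text{for every }u\in L^2(\RHO;\R^d).
\end{equation}

\begin{definition}[Entropy solutions]\label{def:entropy}
Let $f^0\in\SP_2(\R^{2d})$. A Borel family $(f_t)_{0<t<T}$ in $\SP(\R^{2d})$ with $\int_0^T\!\int|v|^2\,df_t\,dt<\infty$ is a \emph{measure-valued entropy solution} with datum $f^0$ if
\begin{equation}\label{weak}
\int_0^T\!\!\int(\partial_t\psi+v\cdot\nabla\psi)\,S(v)\,df_t\,dt+\int\psi(0,x)\,S(v)\,df^0\geq0
\end{equation}
for all nonnegative $\psi\in C_c^\infty([0,T)\times\R^d)$ and all convex Lipschitz functions $S$. We put $\RHO_t:=\pi^1\#f_t$. The family is an \emph{entropy solution} if in addition $f_t=(\ID,u_t)\#\RHO_t$ for some map $u_t$, for almost every $t$.
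\end{definition}

For an entropy solution, \eqref{weak} is the weak form of \eqref{entropy}, and the choices $S=\pm1$ and $S=\pm v_i$ give \eqref{euler}.

The next definition is a reformulation, for bounded velocities, of the dissipative solutions of \cite{BD}. Fix $R>0$. For $T\geq0$ let $\Omega_T$ be the Polish space of pairs $(X,W)$, where $X\colon[0,T]\to\R^d$ is $R$-Lipschitz and $W\in\R^d$ satisfies $|W|\leq R$. We think of $X$ as the trajectory of a particle and of $W$ as its initial velocity. Set
\[
L_t:=X_0+tW,\qquad\F_t:=\sigma(X_r\colon t\leq r\leq T).
\]
Thus $L$ is the free trajectory, and the $\sigma$-algebras $\F_t$ \emph{decrease} with $t$. Given a probability $\PP$ on $\Omega_T$, we add its null sets to each $\F_t$, and we write $\E_t$, $\Var_t$, $\Cov_t$ for the expectation, variance and covariance conditional on $\F_t$. Relations between random variables are understood almost surely.

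\begin{definition}[Dissipative laws]
A probability $\PP$ on $\Omega_T$ is \emph{dissipative} if
\begin{equation}\label{diss}
\E_t\big[X_t-X_s-(t-s)W\big]=0\qquad\text{for all }0\leq s\leq t\leq T.
\end{equation}
The set of dissipative laws is denoted by $\D_T$.
\end{definition}

A dissipative law remains dissipative when it is conditioned on an event of $\F_T$ of positive probability.

\section{Preliminary.}\label{sec:prelim}

We first show that every measure-valued entropy solution with bounded initial velocities comes from a dissipative law. Lemma \ref{lem:diss} is essentially contained in \cite[Section 3]{BD}, and a kinetic formulation of dissipative solutions is given in \cite[Section 5]{BD}. We include proofs of the statements we need. For $\PP\in\D_T$ define the pair of measures
\[
\mathcal M(\PP):=\big(\operatorname{law}(X_0,W),\ dt\otimes\operatorname{law}(X_t,\dot X_t)\big).
\]

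\begin{lemma}\label{lem:diss}
If $\PP\in\D_T$, then
\begin{equation}\label{mart}
X_t=\E_tL_t\quad\text{for every }t,\qquad\dot X_t=\E_tW\quad\text{for almost every }t.
\end{equation}
The set $\D_T$ is convex and narrowly closed, and $\mathcal M$ is narrowly continuous on it.
\end{lemma}

\begin{proof}
The first identity is \eqref{diss} with $s=0$. By Fubini's theorem, for almost every $r$ the path $X$ is almost surely differentiable at $r$. For such $r$ and any $t>r$, differentiating \eqref{diss} in $s$ gives $\E_t\dot X_r=\E_tW$. As $t\downarrow r$, the $\sigma$-algebras $\F_t$ increase and generate $\F_r$, because paths are continuous. Since $\dot X_r$ is $\F_r$-measurable, martingale convergence gives the second identity.

Condition \eqref{diss} says that $\E[(X_t-X_s-(t-s)W)\,h(X|_{[t,T]})]=0$ for all bounded continuous $h$. Hence $\D_T$ is convex and closed. The function $e(t):=\E|\E_tW|^2$ is nonincreasing with values in $[0,R^2]$, and $\E|\E_tW-\E_rW|^2=e(t)-e(r)$ for $t<r$. Therefore
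\[
\int_0^{T-\tau}\E\Big|\frac{X_{t+\tau}-X_t}{\tau}-\dot X_t\Big|^2dt
\leq\int_0^{T-\tau}\big(e(t)-e(t+\tau)\big)\,dt\leq\tau R^2.
\]
So for bounded Lipschitz $H$, the functional $\PP\mapsto\E\int_0^TH(t,X_t,\dot X_t)\,dt$ is a uniform limit on $\D_T$ of continuous functionals. This proves the continuity of $\mathcal M$.
\end{proof}

The duality argument in the next proof is modelled on the characterization of laminates by Jensen's inequality \cite{Ped}.

\begin{proposition}\label{prop:rep}
Let $(f_t)$ be a measure-valued entropy solution on $(0,T)$ whose datum $f^0$ is concentrated on $\{|v|\leq R-1\}$. Then $(f^0,dt\otimes f_t)=\mathcal M(\PP)$ for some $\PP\in\D_T$.
\end{proposition}

\begin{proof}
In \eqref{weak} take $S(v)=(|v|-R+1)_+$ and $\psi=\chi(t)\psi_0(x/r)$, where $\chi$ is nonincreasing and $\psi_0(0)=1$. Letting $r\to\infty$, we find that $f_t$ is concentrated on $\{|v|\leq R-1\}$ for almost every $t$.

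The set $\mathcal M(\D_T)$ is convex. It is also narrowly closed. Indeed, if $\mathcal M(\PP_n)$ converges, then the laws of $X_0$ are tight, so $(\PP_n)$ is tight by the Arzel\`a--Ascoli theorem, and Lemma \ref{lem:diss} applies. Suppose that the proposition fails. The Hahn--Banach theorem then provides bounded Lipschitz functions $\varphi(x,v)$ and $H(t,x,v)$ such that, after adding a constant to $\varphi$,
\begin{equation}\label{sep}
\int\varphi\,df^0+\int_0^T\!\!\int H\,df_t\,dt<0\leq\E\Big[\varphi(X_0,W)+\int_0^TH(r,X_r,\dot X_r)\,dr\Big]
\end{equation}
for all $\PP\in\D_T$. For $0\leq t\leq T$, $x\in\R^d$ and $|v|\leq R$, let
\[
U(t,x,v):=\inf\,\E\Big[\varphi(X_0,W)+\int_0^tH(r,X_r,\dot X_r)\,dr\Big],
\]
where the infimum runs over all $\PP\in\D_t$ with $X_t=x$ almost surely and $\E W=v$. A single straight path is admissible, so $U$ is bounded and $U(0,\cdot)\leq\varphi$. By \eqref{sep}, $U(T,\cdot)\geq0$. Translating paths shows that $U$ is uniformly Lipschitz in $x$. Taking convex combinations of laws shows that $U$ is convex in $v$.

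Take a law that is admissible for $(t,x,v)$ and continue all paths with velocity $v$ up to time $t+\tau\leq T$. The result is dissipative, because $\F_r$ is unchanged for $r\leq t$ and trivial for $r\geq t$. Hence
\begin{equation}\label{dpp}
U(t+\tau,x+\tau v,v)\leq U(t,x,v)+\int_0^\tau H(t+r,x+rv,v)\,dr.
\end{equation}
In particular $U(t,x,v)-Ct$ is nonincreasing in $t$, for some constant $C$. It follows that $U$ is Borel on $\{|v|<R\}$ and that $-C(T-t)\leq U(t,\cdot)\leq\varphi+Ct$.

Let $\zeta\geq0$ be a smooth function with integral one, supported in $(0,\varepsilon)\times B_\varepsilon(0)$. For $0\leq t\leq T-\varepsilon$ put
\[
U^\varepsilon(t,x,v):=\iint\zeta(r-t,z-x)\,U(r,z,v)\,dr\,dz.
\]
With a larger $C$, we have $U^\varepsilon(0,\cdot)\leq\varphi+C\varepsilon$ and $U^\varepsilon(t,\cdot)\geq-C(T-t)$, and \eqref{dpp} gives $(\partial_t+v\cdot\nabla_x)U^\varepsilon\leq H+C\varepsilon$.

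Let $\chi$ be smooth and nonincreasing, equal to $1$ for $t\leq T-3\varepsilon$ and to $0$ for $t\geq T-2\varepsilon$. On $\{|v|\leq R-1\}$ each function $U(r,z,\cdot)$ agrees with a convex Lipschitz function $S$ on $\R^d$. We use \eqref{weak} with this $S$ and with $\psi=\chi(t)\zeta(r-t,z-x)$, and integrate over $(r,z)$. This gives
\begin{align*}
0&\leq\int U^\varepsilon(0,\cdot)\,df^0+\int_0^T\!\!\int\big(\chi'U^\varepsilon+\chi\,(\partial_t+v\cdot\nabla_x)U^\varepsilon\big)\,df_t\,dt\\
&\leq\int\varphi\,df^0+\int_0^T\!\!\int H\,df_t\,dt+O(\varepsilon),
\end{align*}
which contradicts \eqref{sep} for small $\varepsilon$.
\end{proof}

Next we record that elements of the tangent cone do not split mass along a manifold. The proof is the classical cone argument for monotone operators; compare \cite{Zaj}.

\begin{lemma}\label{lem:tangent}
Let $M\subset\R^d$ be a smooth $k$-dimensional submanifold, let $\Pi_x$ be the orthogonal projection onto its tangent space at $x$, and let $\mu\in\TC_\RHO$. There is an $\HH^k$-null set $Z$ such that $\Pi_x\#\mu_x$ is a Dirac mass for $\RHO$-almost every $x\in M\setminus Z$.
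\end{lemma}

\begin{proof}
Let $\Gamma$ be a monotone set with fibers $\Gamma_x$. Let $Z_\Gamma$ be the set of $x\in M$ for which $\Pi_x(\Gamma_x)$ has more than one point. It is covered by the countably many sets
\[
\big\{x\in M\colon|\Pi_x(p-p')|>2\delta,\ \ \Gamma_x\text{ meets both }B_\delta(p)\text{ and }B_\delta(p')\big\}
\]
with rational $p,p'\in\R^d$ and $\delta>0$. If $x$ and $x'$ lie in one of these sets, monotonicity gives $|\langle p-p',x-x'\rangle|\leq2\delta|x-x'|$. Near $x$, the set therefore misses a cone around the tangent vector $\Pi_x(p-p')$. So none of its points is a point of outer density one in $M$, and $\HH^k(Z_\Gamma)=0$.

Now let $\mu^n\to\mu$ with respect to $\mathrm W_\RHO$, where $(\pi^1,\pi^1+\tau_n\pi^2)\#\mu^n$ has monotone support $\Gamma^n$. Along a subsequence, $\mu^n_x\to\mu_x$ for $\RHO$-almost every $x$. Limits of Dirac masses are Dirac masses, so any Borel $\HH^k$-null set containing $\bigcup_nZ_{\Gamma^n}$ will do.
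\end{proof}

We now construct the data. Let $K\subset[0,1]$ be the following Cantor set. The only interval of generation $0$ is $[0,1]$. From each closed interval $I$ of generation $n$ we remove the centered open interval of length $\Delta_n:=4^{-n-1}$, which we call the \emph{gap} of $I$. This leaves two intervals of generation $n+1$, namely $I^-$ on the left and $I^+$ on the right. The set $K$ of points that are never removed has $|K|=1/2$. The intervals of generation $n$ have a common length $\lambda_n\in[2^{-n-1},2^{-n}]$.

Fix $\omega\in C^\infty(\R)$ that is positive on $(0,1)$ and zero elsewhere, with $\omega\leq2$ and $\int\omega=1$. Put $h_n:=4^{-(n+2)^2}$ and define $g\colon\R\to\R$ by $g(0)=0$ and
\[
g'(\theta):=\sum_{n\geq0}\ \sum_{(\alpha,\beta)}\frac{h_n}{\Delta_n}\,\omega\Big(\frac{\theta-\alpha}{\Delta_n}\Big),
\]
where $(\alpha,\beta)$ runs through the gaps of the intervals of generation $n$. Since $\sum_nh_n\Delta_n^{-k}<\infty$ for every $k$, the function $g$ is smooth. It is nondecreasing on $\R$ and strictly increasing on $[0,1]$, and $g'=0$ on $K$. For $k\geq1$ we have $2h_k/\Delta_k\leq h_{k-1}/4$. Hence, if $I$ has generation $n$ and gap $(\alpha,\beta)$, then
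\begin{equation}\label{g}
g(\beta)-g(\alpha)=h_n,\qquad0\leq g'\leq h_n/4\quad\text{on }I^-\cup I^+.
\end{equation}

We write points of $\R^5$ as $(y,z)\in\R^3\times\R^2$, and we identify $\R^5$ with $\R^5\times\{0\}\subset\R^d$. Let
\[
q(t,y):=\big(ty_2-y_1^2,\ ty_3-y_1y_2\big),\qquad M_t:=\{(y,q(t,y))\colon y\in\R^3\}.
\]
For $(\theta,\eta)\in\R\times\R^2$ define
\begin{equation}\label{lines}
\begin{aligned}
\ell_t(\theta)&:=(t-1)\theta-g(\theta),\\
Y_t(\theta,\eta)&:=\big(\ell_t(\theta),\ \eta_1+(t-1)\theta^2,\ \eta_2+(t-1)\theta^3\big),\\
\Phi_t(\theta,\eta)&:=\big(Y_t(\theta,\eta),\ q(t,Y_t(\theta,\eta))\big)\in M_t.
\end{aligned}
\end{equation}
The coefficient of $t^2$ in $q(t,Y_t)$ is $(\theta^2-\theta^2,\ \theta^3-\theta\cdot\theta^2)=0$. Thus $t\mapsto\Phi_t(\theta,\eta)$ is a motion with constant velocity. We denote this velocity by $w(\theta,\eta)$; its first three components are $\theta,\theta^2,\theta^3$.

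Since $Y_0$ is a diffeomorphism of $\R^3$, there is a field $u_0\in C_c^\infty(\R^d;\R^d)$ with values in $\R^5$ such that $u_0\circ\Phi_0=w$ on $[0,1]^3$. Set
\[
\Sigma:=\Phi_0\big(K\times[0,1]^2\big),\qquad\RHO_0:=\frac{\HH^3|_\Sigma}{\HH^3(\Sigma)},\qquad f^0:=(\ID,u_0)\#\RHO_0.
\]
We can now state the main result.

\begin{theorem}\label{main}
Let $d\geq5$, and let $u_0$, $\RHO_0$, $f^0$ be as above.
\begin{enumerate}
\item[(i)] The free transport $(\pi^1+t\pi^2,\pi^2)\#f^0$ is an entropy solution on $(0,1)$. It is the only measure-valued entropy solution on $(0,1)$ with datum $f^0$.
\item[(ii)] Let $T>1$. For every measure-valued entropy solution $(f_t)$ on $(0,T)$ with datum $f^0$, we have $f_t\notin\TC_{\RHO_t}$ on a set of times of positive measure. In particular, there is no entropy solution on $(0,T)$ with datum $f^0$.
\item[(iii)] If $d\geq6$, then {\rm(ii)} remains true with $\RHO_0$ replaced by the normalized surface measure of a suitable smoothly embedded three-dimensional sphere.
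\item[(iv)] There are a compactly supported probability measure and a continuous, compactly supported velocity field for which no entropy solution exists on $(0,T)$, for any $T>0$.
\item[(v)] Let $(\RHO^N,u^N)$ be sticky particle evolutions of finitely many point masses. Assume that the initial states $(\ID,u_0^N)\#\RHO_0^N$ have uniformly bounded supports and converge narrowly to $f^0$. If $T>1$, then no weak limit point $(\RHO,\RHO u)$ of $(\RHO^N,\RHO^Nu^N)$ solves \eqref{euler} in the sense of distributions.
\end{enumerate}
\end{theorem}

The proof occupies the next two sections.

\section{Some of the mass moves freely beyond time one.}\label{sec:free}

In this section $\PP\in\D_T$ is a dissipative law on paths in $\R^5$ whose free trajectories belong to the family \eqref{lines}. That is, we assume
\begin{equation}\label{standing}
L_t=\Phi_t(\theta,\eta)\quad\text{for all }t,\qquad\text{with random }(\theta,\eta)\in K\times[0,1]^2.
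\end{equation}
We call $\theta$ the \emph{label} of the particle. Components of $X$ and $L$ are denoted by superscripts, so that $L_t^1=\ell_t(\theta)$ and $\dot L^i=\theta^i$ (the $i$-th power) for $i=1,2,3$.

The displacement of a particle from $M_t$ is measured by
\[
A_t:=tX_t^2-(X_t^1)^2-X_t^4,\qquad B_t:=tX_t^3-X_t^1X_t^2-X_t^5.
\]
These quantities depend only on time and position. Hence they are $\F_t$-measurable, and they are Lipschitz in $t$ along each path. Also $A_0=B_0=0$. Let $p_r$ be the conditional law of $\theta$ given $\F_r$, and for $c\in[0,1]$ put
\[
k_c(\sigma,\sigma'):=(\sigma-\sigma')^2(\sigma+\sigma'-2c),\qquad
J_r^c:=\iint k_c(\sigma,\sigma')\,p_r(d\sigma)\,p_r(d\sigma').
\]
Time integrals of conditional expectations are taken in $L^1(\PP)$.

\begin{lemma}\label{lem:AB}
For every $t$ we have
\begin{equation}\label{A}
A_t=\Var_t(L_t^1)=\E_t|\ell_t(\theta)-X_t^1|^2.
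\end{equation}
For almost every $t$ and every $c\in[0,1]$ we have
\begin{gather}
\dot A_t=2\Cov_t(\ell_t(\theta),\theta)=2\int_0^t\E_t[\Var_r\theta]\,dr,\label{Adot}\\
\dot B_t-2c\dot A_t=\int_0^t\E_tJ_r^c\,dr.\label{Bdot}
\end{gather}
\end{lemma}

\begin{proof}
Let $N(s,y,z):=q(s,y)-z$, so that $(A_t,B_t)=N(t,X_t)$. For fixed $s$, the function $N$ is affine apart from the terms $-y_1^2$ and $-y_1y_2$. Since $N(s,L_s)=0$, we obtain
\begin{equation}\label{cov}
N(s,\E_tL_s)=N(s,\E_tL_s)-\E_tN(s,L_s)=\big(\Var_t(L_s^1),\ \Cov_t(L_s^1,L_s^2)\big).
\end{equation}
For $s=t$ this gives \eqref{A}, by \eqref{mart}. For almost every $t$, \eqref{mart} also shows that $\E_tL_s=X_t+(s-t)\dot X_t$ for all $s$. Differentiating \eqref{cov} at $s=t$, we get
\[
\dot A_t=2\Cov_t(L_t^1,\theta),\qquad\dot B_t=\Cov_t(L_t^1,\theta^2)+\Cov_t(L_t^2,\theta).
\]
For $i,j\in\{1,2\}$ we have $L_t^i-X_t^i=\int_0^t(\theta^i-\E_r\theta^i)\,dr$. Since $\F_t\subset\F_r$ for $r\leq t$,
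\[
\Cov_t(L_t^i,\theta^j)=\E_t\big[(L_t^i-X_t^i)\,\theta^j\big]=\int_0^t\E_t\big[\Cov_r(\theta^i,\theta^j)\big]\,dr.
\]
It remains to observe that $J_r^c=2\Cov_r(\theta,\theta^2)-4c\Var_r\theta$.
\end{proof}

The next lemma says that $A$ detects whether a particle has been deflected, and that $B/(2A)$ lies between the labels of the particles it has mixed with.

\begin{lemma}\label{lem:basic}
The function $t\mapsto A_t$ is nondecreasing. Moreover, for $0\leq t\leq T$ the following hold.
\begin{enumerate}
\item[(a)] Let $G\in\F_t$ and $c\in[0,1]$. If $\theta\geq c$ on $G$, then $B_t\geq2cA_t$ on $G$. If $\theta\leq c$ on $G$, then $B_t\leq2cA_t$ on $G$.
\item[(b)] On the event $\{A_t=0\}$ we have $X=L$ on $[0,t]$.
\item[(c)] If $t\leq1$, then $A_t=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The monotonicity follows from \eqref{Adot}.

(a) Suppose that $\theta\geq c$ on $G$, and let $r\leq s\leq t$. Since $G\in\F_r$, the measure $p_r$ is concentrated on $[c,1]$ on the event $G$. So $J_r^c\geq0$ on $G$. Since $G\in\F_s$, also $\E_sJ_r^c\geq0$ on $G$. Now integrate \eqref{Bdot} from $0$ to $t$. The other case is the same with the signs reversed.

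(b) Let $G:=\{A_t=0\}\in\F_t$. On $G$ we have $A=0$ on $[0,t]$. By \eqref{Adot}, $\E[1_G\Var_r\theta]=0$ for almost every $r<t$. For such $r$ we have $p_r=\delta_\theta$ on $G$. Hence $\dot X_r^i=\theta^i$ on $G$ for $i=1,2,3$ and almost every $r<t$, and the first three components of $X$ and $L$ agree on $[0,t]$. By (a), $0\leq B\leq2A$, so $B$ also vanishes on $[0,t]$. Thus $X_r$ and $L_r$ both lie on the graph $M_r$, and they are equal.

(c) For $t\leq1$ the function $\ell_t$ is nonincreasing, so $\Cov_t(\ell_t(\theta),\theta)\leq0$. By \eqref{Adot}, $\dot A_t=0$ for almost every such $t$.
\end{proof}

We come to the main step: two streams of deflected particles never mix. By Lemma \ref{lem:basic}(a), they have different values of $B/(2A)$, and hence different positions, as long as they have not mixed. The difficulty is that $A$ has no uniform lower bound, so this ratio can change arbitrarily fast. We show that, locally in space and time, one of the two streams cannot approach the other one quickly.

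\begin{proposition}\label{prop:nomix}
Let $T>1$, and assume that $A_t>0$ almost surely for every $t\in(1,T]$. Let $I$ be an interval of generation $n$ such that $\{\theta\in I\}\in\F_T$. Then $\{\theta\in I^-\}$ and $\{\theta\in I^+\}$ belong to $\F_T$.
\end{proposition}

\begin{proof}
Let $(\alpha,\beta)$ be the gap of $I$, and write $h:=h_n$ and $\Delta:=\beta-\alpha$. We call a time $t$ \emph{separating} if $\{\theta\in I^-\}\in\F_t$; then also $\{\theta\in I^+\}\in\F_t$. We must show that $T$ is separating. For $t>1$ put
\[
\kappa_t:=\frac{B_t}{2A_t}.
\]
This is $\F_t$-measurable, and almost surely it is continuous on $(1,T]$.

\smallskip
\emph{Step 1: early times are separating.} By Lemma \ref{lem:basic}, $X_1^1=-g(\theta)$. By \eqref{mart}, $0\leq\dot X^1\leq1$. Let $1\leq t<1+h$ and $t\leq T$. If $\theta\in I^-$, then $X_t^1\geq-g(\alpha)$. If $\theta\in I^+$, then $X_t^1<-g(\beta)+h=-g(\alpha)$. So $t$ is separating.

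Define
\[
\delta:=\frac{h\Delta}{24},\qquad\Lambda:=\frac8{\delta^2},\qquad\varepsilon:=\min\Big\{\frac\delta6,\ \frac{\Delta}{6\Lambda T}\Big\}.
\]
It now suffices to prove that if $s\in[1+h/2,T)$ is separating, then so is $s':=\min\{s+\varepsilon,T\}$. Fix such an $s$. The event $\{\theta\in I\}$ is the union of the countably many events
\[
G:=\{\theta\in I\}\cap\{x_0\leq X_{s'}^1<x_0+\varepsilon\}\in\F_{s'},\qquad x_0\in\varepsilon\mathbf Z.
\]
We fix one of them and show that $G\cap\{\theta\in I^-\}\in\F_{s'}$. Note that $|X_t^1-x_0|\leq2\varepsilon$ on $G$ for $s\leq t\leq s'$.

\smallskip
\emph{Step 2: an alternative.} By \eqref{g}, for $t\geq1+h/2$ we have
\begin{equation}\label{bilip}
|\ell_t(\sigma)-\ell_t(\sigma')|\geq\frac h4|\sigma-\sigma'|\qquad\text{if }\sigma,\sigma'\in I^-\text{ or }\sigma,\sigma'\in I^+.
\end{equation}
Hence each of the sets
\[
Q^\pm:=\{\sigma\in I^\pm\colon|\ell_s(\sigma)-x_0|\leq\delta\}
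\]
has diameter at most $8\delta/h=\Delta/3$. The midpoints $(\sigma+\sigma')/2$ with $\sigma\in Q^-$ and $\sigma'\in Q^+$ therefore differ from each other by at most $\Delta/3$. So either all of them are at least $\alpha+\Delta/3$, or all of them are at most $\beta-\Delta/3$. (If $Q^-$ or $Q^+$ is empty, both statements hold.) In Steps 3 and 4 we assume the first case and put $c:=\alpha+\Delta/3$.

\smallskip
\emph{Step 3: a one-sided estimate.} We claim that on $G$, for $s\leq t\leq s'$ and all $\sigma,\sigma'\in I^-\cup I^+$,
\begin{equation}\label{kernel}
k_c(\sigma,\sigma')\geq-\Lambda\big(|\ell_t(\sigma)-X_t^1|^2+|\ell_t(\sigma')-X_t^1|^2\big).
\end{equation}
There are three possibilities.
\begin{itemize}
\item Both labels lie in $I^-$, or both lie in $I^+$. By \eqref{bilip},
\[
|k_c(\sigma,\sigma')|\leq2|\sigma-\sigma'|^2\leq\frac{64}{h^2}\big(|\ell_t(\sigma)-X_t^1|^2+|\ell_t(\sigma')-X_t^1|^2\big),
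\]
and $64/h^2\leq\Lambda$.
\item One label lies in $Q^-$ and the other in $Q^+$. Then $k_c(\sigma,\sigma')\geq0$ by the choice of $c$.
\item One label, say $\sigma$, lies outside $Q^-\cup Q^+$. Then $|\ell_t(\sigma)-X_t^1|\geq\delta-3\varepsilon\geq\delta/2$, and so $|k_c(\sigma,\sigma')|\leq2\leq\Lambda|\ell_t(\sigma)-X_t^1|^2$.
\end{itemize}
This proves \eqref{kernel}. Let $r\leq t$. Both $G$ and $X_t^1$ are $\F_r$-measurable, and on $G$ the measure $p_r$ is concentrated on $I^-\cup I^+$. Integrating \eqref{kernel} against $p_r\otimes p_r$ gives
\[
J_r^c\geq-2\Lambda\,\E_r|\ell_t(\theta)-X_t^1|^2\qquad\text{on }G.
\]
Since $G\in\F_t$, it follows from \eqref{A} that $\E_tJ_r^c\geq-2\Lambda A_t$ on $G$. By \eqref{Bdot}, we have $\dot B_t-2c\dot A_t\geq-2\Lambda TA_t$ on $G$ for almost every $t\in[s,s']$. As $A$ is nondecreasing,
\begin{equation}\label{onesided}
B_t-2cA_t\geq B_s-2cA_s-2\Lambda T\varepsilon A_t\qquad\text{on }G,\quad s\leq t\leq s'.
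\end{equation}

\smallskip
\emph{Step 4: a barrier.} Because $s$ is separating, Lemma \ref{lem:basic}(a) applies at time $s$ to the events $\{\theta\in I^\pm\}$. It gives $\kappa_s\leq\alpha$ on $\{\theta\in I^-\}$ and $B_s\geq2cA_s$ on $\{\theta\in I^+\}$. By \eqref{onesided},
\begin{equation}\label{barrier}
\kappa_t\geq c-\Lambda T\varepsilon\geq\alpha+\Delta/6\qquad\text{on }G\cap\{\theta\in I^+\},\quad s\leq t\leq s'.
\end{equation}
Fix $t\in[s,s']$. The event $G\cap\{\kappa_t<\alpha+\Delta/6\}$ belongs to $\F_t$, and by \eqref{barrier} we have $\theta\leq\alpha$ on it. Lemma \ref{lem:basic}(a) shows that $\kappa_t\leq\alpha$ on this event. We apply this to a countable dense set of times and use continuity. It follows that almost surely on $G$, the function $\kappa$ takes no value in $(\alpha,\alpha+\Delta/6)$ during $[s,s']$.

On $G\cap\{\theta\in I^-\}$ we have $\kappa_s\leq\alpha$, and hence $\kappa_{s'}\leq\alpha$ by continuity. Together with \eqref{barrier}, this gives
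\[
G\cap\{\theta\in I^-\}=G\cap\{\kappa_{s'}\leq\alpha\}\in\F_{s'}.
\]

\smallskip
\emph{Step 5: the second case.} Put $c:=\beta-\Delta/3$. Now $k_c\leq0$ on $Q^-\times Q^+$, while the other two estimates in Step 3 were bounds on $|k_c|$. So \eqref{kernel} holds for $-k_c$, and we obtain $\kappa_t\leq\beta-\Delta/6$ on $G\cap\{\theta\in I^-\}$ for $s\leq t\leq s'$. As in Step 4, $\kappa$ avoids $(\beta-\Delta/6,\beta)$ on $G$. Hence $G\cap\{\theta\in I^+\}=G\cap\{\kappa_{s'}\geq\beta\}\in\F_{s'}$, and so $G\cap\{\theta\in I^-\}\in\F_{s'}$.
\end{proof}

\begin{proposition}\label{prop:free}
Let $T>1$, and let $\PP\in\D_T$ satisfy \eqref{standing}. There is $t_1\in(1,T]$ such that, with positive probability, $X=L$ on $[0,t_1]$.
\end{proposition}

\begin{proof}
Suppose not. By Lemma \ref{lem:basic}(b), $A_t>0$ almost surely for every $t\in(1,T]$. The event $\{\theta\in[0,1]\}$ has probability one, so it belongs to $\F_T$. By Proposition \ref{prop:nomix} and induction, $\{\theta\in I\}\in\F_T$ for every interval $I$ of every generation. Thus $\theta$ is $\F_T$-measurable. Then \eqref{A} gives $A_T=\Var_T(\ell_T(\theta))=0$, a contradiction.
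\end{proof}

\section{Breakdown of entropy solutions.}\label{sec:breakdown}

It remains to show that any set of particles of positive measure that moves freely beyond time $1$ passes through itself. Consider the time intervals
\[
\mathcal T_n:=\Big[1+\frac{2h_n}{\lambda_n},\ 1+\frac{3h_n}{\lambda_n}\Big],
\]
which converge to the point $1$. Let $I$ have generation $n$ and let $t\in\mathcal T_n$. By \eqref{g}, $\ell_t'>0$ on $I^\pm$. Hence $Y_t$ restricts to a diffeomorphism from each of $I^-\times\R^2$ and $I^+\times\R^2$ onto its image. Its Jacobian determinant is $t-1-g'(\theta)$, which equals $t-1$ on $K\times\R^2$.

\begin{lemma}\label{lem:overlap}
Let $E\subset K\times\R^2$ be a Borel set with $|E|>0$. For every large $n$ there is an interval $I$ of generation $n$ such that the sets $E^\pm:=E\cap(I^\pm\times\R^2)$ satisfy
\[
|Y_t(E^-)\cap Y_t(E^+)|>0\qquad\text{for all }t\in\mathcal T_n.
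\]
\end{lemma}

\begin{proof}
Let $(\theta_0,\eta_0)\in E$ be a point of density of $E$. Write $\lambda:=\lambda_n$ and $h:=h_n$. Let $I=[\theta_*,\theta_*+\lambda]$ be the interval of generation $n$ that contains $\theta_0$, and let $D$ be the square with center $\eta_0$ and side $\lambda$. Put $F^\pm:=E\cap(I^\pm\times D)$. Let $t\in\mathcal T_n$ and $s:=t-1$, so that $s\lambda/3\leq h\leq s\lambda/2$. By the change of variables formula,
\begin{equation}\label{sum}
|Y_t(F^-)|+|Y_t(F^+)|=s\,|E\cap(I\times D)|=(1-o(1))\,s\lambda^3.
\end{equation}
Here and below, $o(1)$ refers to $n\to\infty$ and is uniform in $t\in\mathcal T_n$.

By \eqref{g}, the difference $g(\theta)-g(\theta_*)$ lies in $[0,h\lambda/4]$ for $\theta\in I^-$, and in $[h,h+h\lambda/4]$ for $\theta\in I^+$. Therefore $\ell_t(\theta)-\ell_t(\theta_*)$ lies in
\[
\Big[-\frac{h\lambda}4,\ \frac{s\lambda}2\Big]\quad\text{for }\theta\in I^-,\qquad
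\Big[\frac{s\lambda}2-h-\frac{h\lambda}4,\ s\lambda-h\Big]\quad\text{for }\theta\in I^+.
\]
Both intervals are contained in $[-h\lambda/4,\,2s\lambda/3]$, which has length $(2/3+o(1))s\lambda$. On $I\times D$, the last two components of $Y_t$ stay in a square of side $(1+3s)\lambda$. Hence
\[
|Y_t(F^-)\cup Y_t(F^+)|\leq(2/3+o(1))\,s\lambda^3.
\]
Comparison with \eqref{sum} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $R:=1+\sup|u_0|$.

(i) The free transport satisfies \eqref{weak} with equality. For $t\leq1$ the function $\ell_t$ is strictly decreasing on $[0,1]$, so $\Phi_t$ is injective on $K\times[0,1]^2$. Hence the velocity is a function of the position, and the free transport is an entropy solution on $(0,1)$. By Proposition \ref{prop:rep}, any measure-valued entropy solution with datum $f^0$ comes from a dissipative law. This law satisfies \eqref{standing}, and its paths stay in $\R^5$ by \eqref{mart}. Lemma \ref{lem:basic}(b) and (c) give $X=L$ on $[0,1]$.

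\smallskip
(ii) We prove the statement for every compactly supported probability measure $\RHO_0$ whose restriction to $\R^5$ is a positive multiple of $\HH^3|_\Sigma$. Let $\PP\in\D_T$ represent $(f_t)$ as in Proposition \ref{prop:rep}. In particular, $f_t$ has compact support for almost every $t$. Since $u_0$ has values in $\R^5$, the last $d-5$ components of $X$ are constant in time. So the event $\{X_0\in\R^5\}=\{X_T\in\R^5\}$ belongs to $\F_T$, and it has positive probability. Conditioned on this event, $\PP$ is dissipative and satisfies \eqref{standing}, and the law of $(\theta,\eta)$ is absolutely continuous.

Take $t_1>1$ from Proposition \ref{prop:free}. Let $\nu$ be the image under $(\theta,\eta)$ of the restriction of $\PP$ to the event $\{X_0\in\R^5,\ X=L\text{ on }[0,t_1]\}$. Then $\nu$ is a nonzero absolutely continuous measure on $K\times[0,1]^2$, and
\begin{equation}\label{lower}
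f_t\geq(\Phi_t,w)\#\nu\qquad\text{for almost every }t<t_1.
\end{equation}
Let $E$ be the set where a Borel density of $\nu$ is positive. Choose $n$ so large that $\mathcal T_n\subset(1,t_1)$ and Lemma \ref{lem:overlap} applies. Let $t\in\mathcal T_n$ satisfy \eqref{lower}. The set
\[
O:=\Phi_t(E^-)\cap\Phi_t(E^+)\subset M_t
\]
has $\HH^3(O)>0$. Each $x\in O$ has one preimage in $E^-$ and one in $E^+$. Let $w^-(x)$ and $w^+(x)$ be the corresponding values of $w$. On $O$, both measures $\Phi_t\#(\nu|_{E^\pm})$ have positive densities with respect to $\HH^3$. By \eqref{lower}, $\HH^3|_O$ is therefore absolutely continuous with respect to $\RHO_t$, and $(f_t)_x$ has atoms at $w^-(x)$ and $w^+(x)$ for $\HH^3$-almost every $x\in O$.

The first components of $w^\pm(x)$ lie in $I^\pm$, so $w^+(x)\neq w^-(x)$. Both vectors $(1,w^\pm(x))$ are tangent at $(t,x)$ to the manifold $\{z=q(t,y)\}\subset\R\times\R^5$, because this manifold contains the lines \eqref{lines}. Hence $w^+(x)-w^-(x)$ is a nonzero tangent vector of $M_t$. By Lemma \ref{lem:tangent}, $f_t\notin\TC_{\RHO_t}$. This holds for almost every $t\in\mathcal T_n$. By \eqref{maps}, $(f_t)$ is not an entropy solution.

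\smallskip
(iii) The diffeomorphism $(y,z)\mapsto(y,z-q(0,y))$ of $\R^5$ maps $\Sigma$ onto a compact subset of $\R^3\times\{0\}$. Such a set lies in the boundary of a smooth convex body in $\R^4\times\{0\}$. So $\Sigma$ lies in a smoothly embedded three-dimensional sphere $S_0\subset\R^5$. Let $\phi\colon\R^5\to\R$ be a smooth function with zero set $\Sigma$. Then
\[
\{(x,\phi(x))\colon x\in S_0\}\subset\R^6\subset\R^d
\]
is a smoothly embedded sphere that meets $\R^5$ exactly in $\Sigma$. The proof of (ii) applies to its normalized surface measure.

\smallskip
(iv) The map $\Phi_1$ is injective on the compact set $K\times[0,1]^2$. Hence there is $u_1\in C_c(\R^d;\R^d)$ with $u_1\circ\Phi_1=w$ on this set. With $\RHO_1:=(\ID+u_0)\#\RHO_0$, the state of the free transport at time $1$ is $(\ID,u_1)\#\RHO_1$. Suppose that this datum had an entropy solution on $(0,T)$. Appending it to the free transport would give an entropy solution on $(0,1+T)$ with datum $f^0$, contrary to (ii).

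\smallskip
(v) Sticky particles move freely between collisions, and at a collision their velocities are replaced by the mean velocity. By Jensen's inequality, $f_t^N:=(\ID,u_t^N)\#\RHO_t^N$ satisfies \eqref{weak} with its own initial state as datum. The supports are bounded uniformly in $N$ and $t\leq T$. Given a limit point $(\RHO,\RHO u)$, pass to a further subsequence along which $dt\otimes f_t^N$ converges narrowly to some $dt\otimes f_t$. Then $(f_t)$ is a measure-valued entropy solution with datum $f^0$. Its first marginal is $\RHO_t$, and $u_t(x)$ is the barycenter of $(f_t)_x$. The choices $S=\pm v_i$ in \eqref{weak} give
\[
\partial_t(\RHO u)+\nabla\cdot(\RHO u\otimes u+\RHO\,\Theta)=0,\qquad
\Theta_t(x):=\int(v-u_t(x))\otimes(v-u_t(x))\,(f_t)_x(dv).
\]
If $(\RHO,u)$ solves \eqref{euler}, then $\nabla\cdot(\RHO\,\Theta)=0$. Since the supports are bounded, we may test this identity with $\chi(t)\,x$, where $\chi\in C_c^\infty(0,T)$. We obtain $\int\operatorname{tr}\Theta_t\,d\RHO_t=0$ for almost every $t$. Thus $f_t=(\ID,u_t)\#\RHO_t$ for almost every $t$, contrary to (ii).
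\end{proof}

\end{document}
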